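# Is One Deviation Enough? A Midpoint Proof of the Audit-to-Decision Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The audit-to-decision theorem of *When Are Itemwise Rewards Enough?* converts confidence bounds for a table of preference logits into bounds for a regularized Nash policy. Its proof uses a minimax theorem, Gibbs responses, variational inequalities, and Pinsker's inequality. We prove the full theorem without these tools. The policy bound comes from testing two policies against their common midpoint, adding the two inequalities, and completing a square on each comparison edge. The only analytic estimate in this step is $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$. The argument gives the original constants and also bounds the policy error of an inexact solver. Moving the test point halves the policy constant for exact solutions, and the resulting constant is optimal.

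## 1 Introduction

A preference table can be compressed one rubric at a time: rows close to score differences are projected, and the others are kept. Anonymous (2027), called the source paper below, selects these rows by a finite-sample audit. Its main result, Theorem 4.4, bounds the resulting logit error, payoff error, policy error, and exploitability on a single event. That theorem is the subject of this note.

Three of its four bounds follow quickly from orthogonality and the definitions. The substantial step is the policy bound, which compares equilibria of two different games. The usual proof shows that both equilibria are interior, subtracts their first-order conditions, and converts a divergence into a distance by Pinsker's inequality.

We use the definition of equilibrium instead: no deviation is profitable. For policies $p$ and $s$, it suffices to try the deviation $(p+s)/2$ in both games. Estimating the resulting payoff term by Hölder's inequality would lose a factor of two. However, the theorem's hypotheses control the Euclidean norm of the payoff error over all edges, and the entropy gained at the midpoint dominates a sum of squares over those same edges. Comparing the two sums term by term gives exactly the required constant.

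**Contributions.** **First**, we prove the source theorem from one midpoint inequality, without optimality equations or interiority (Proposition 4.1 and Theorem 4.1). **Second**, because the inequality holds for arbitrary policies, it extends the policy certificate to inexact solvers. **Third**, a variant of the calculation determines the best linear constant for exact solvers (Corollary 4.1). Appendix B proves every statement, including existence of the policy, and invokes no result of the source paper.

## 2 Related Work and Methodological Distinction

**First-order stability of regularized games.** Cen et al. (2021, proof of Lemma 6) compare regularized equilibria through log-linear optimality relations and Pinsker's inequality. Zhang et al. (2026, Lemma 3) use first-order conditions, strong monotonicity, and skew symmetry. Source Lemma B.4 belongs to this family. The shortest version of this route that we know is recorded in Appendix A for comparison.

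**Arguments from function values.** The closest work in spirit on preference games is Lee et al. (2026, Theorem 3.1). They bound a duality gap by squared estimation error using skew symmetry and a derivative-free form of strong convexity. They assume $\ell_1$ strong convexity of the regularizer, which for entropy is Pinsker's inequality; Nan et al. (2026, Lemma B.20) use it in that form. Testing two optimizers at points on the segment between them is a classical device, used for regularized learning by Bousquet & Elisseeff (2002). We borrow that device. What we add is the edgewise comparison that makes the midpoint sufficient for the source constant.

**Other borrowed ingredients.** Our entropy estimate is the comparison between Jensen–Shannon divergence and triangular discrimination in Topsøe (2000). The gap function goes back to Nikaidô & Isoda (1955). Our existence proof specializes the classical argument of moving a minimizer toward its unique best response (see Karlin, 1959; Ekeland & Temam, 1976, Chapter VI). The gradient–cycle decomposition is that of Jiang et al. (2011). The row identity, exploitability calculation, and union bound follow the source paper, where they are already elementary.

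## 3 Edge Tables and Regularized Policies

There are $m\ge3$ responses, queries $q\in[Q]$, and rubrics $r\in[R]$. The true logit row $\theta^\star_{qr}$ has one coordinate for each edge $i<j$ and is extended antisymmetrically. Let $P_{\mathsf G}$ be the orthogonal projector onto score differences $(v_i-v_j)_{i<j}$. Put $P_{\mathsf C}=I-P_{\mathsf G}$ and $g_{qr}=\|\theta^\star_{qr}P_{\mathsf C}\|_2$.

Take weights $w_{qr}\ge0$ with $\sum_r w_{qr}=1$ and an odd $L_h$-Lipschitz function $h$. A logit table determines skew-symmetric payoffs

$$
A_{q,ij}=\sum_r w_{qr}h(\theta_{qr,ij}). \tag{3.1}
$$

For a skew matrix $D$, define the edge norm $\|D\|_{\mathcal E}=(\sum_{i<j}D_{ij}^2)^{1/2}$. It dominates the largest absolute entry $\|D\|_{\max}$.

Let $\Delta_m$ be the probability simplex. Fix $\tau>0$ and $\pi_0\in\Delta_m$ with smallest entry $\pi_{0,\min}>0$. With $0\log0=0$, write

$$
K(p)=\sum_i p_i\log\frac{p_i}{\pi_{0,i}},\qquad
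\Phi_A(u,p)=u^\top Ap-\tau K(u)+\tau K(p).
$$

The function $K$ is continuous and strictly convex. It is nonnegative because $\log x\le x-1$. For skew $A$ we have $\Phi_A(u,p)=-\Phi_A(p,u)$. The source paper's optimization gap and exploitability are

$$
\operatorname{Gap}_A(p)=\max_{u\in\Delta_m}\Phi_A(u,p)\ge0,\qquad
\operatorname{Expl}_A(p)=\max_i(Ap)_i. \tag{3.2}
$$

**Proposition 3.1 (The regularized policy).** *For every skew $A$, the game $\max_u\min_p\Phi_A(u,p)$ has exactly one saddle pair. It has the form $(p_A,p_A)$, and $\operatorname{Gap}_A(p_A)=0$.*

## 4 Average, Compare, Certify

### 4.1 A midpoint inequality

**Proposition 4.1 (Two policies in two games).** *For all skew $A,A'$ and all $p,s\in\Delta_m$,*

$$
\|p-s\|_1^2\le\frac{\|A-A'\|_{\mathcal E}^2}{\tau^2}
+\frac8\tau\bigl\{\operatorname{Gap}_A(p)+\operatorname{Gap}_{A'}(s)\bigr\}. \tag{4.1}
$$

The policies need not be equilibria, and they may lie on the boundary of the simplex.

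### 4.2 The full guarantee

An audit supplies brackets $[L_{qr},U_{qr}]$. A recovery procedure supplies estimates $\widehat\theta_{qr}=\theta^\star_{qr}+\xi_{qr}$. Fix caps $\rho_{qr}$ and thresholds $0\le t_{qr}\le\rho_{qr}$. This includes the source choice $t_{qr}=\min\{\rho_{qr},\sqrt{M_{qr,\mathsf C}}\}$, where $M_{qr,\mathsf C}$ is the cyclic mean squared error.

A row is labeled *scalar-adequate* if $U_{qr}\le\rho_{qr}$, *nonintegrable* if $L_{qr}>\rho_{qr}$, and *indeterminate* otherwise. The first two labels are *resolved*. They are correct when $g_{qr}\le\rho_{qr}$ and $g_{qr}>\rho_{qr}$, respectively. Define

$$
S_q=\{r:U_{qr}\le t_{qr}\},\qquad
\widehat\theta^{\rm hyb}_{qr}=
\begin{cases}
\widehat\theta_{qr}P_{\mathsf G},&r\in S_q,\\
\widehat\theta_{qr},&r\notin S_q.
\end{cases}
$$

Let $\widehat A_q$ and $A_q^\star$ be the payoffs (3.1) of the hybrid and true tables. Put $\widehat\pi_q=p_{\widehat A_q}$ and $\pi_q^\star=p_{A_q^\star}$.

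**Theorem 4.1 (Audit-to-decision guarantee).** *Assume the following two events have the stated probabilities, with arbitrary dependence between them.*

- *With probability at least $1-\delta$, $L_{qr}\le g_{qr}\le U_{qr}$ for all $q,r$.*
- *With probability at least $1-\eta$, $\sum_r w_{qr}\|\xi_{qr}\|_2^2\le B_{q,w}^2$ for all $q$.*

*Set*

$$
(R_q^\sharp)^2=B_{q,w}^2+\sum_{r\in S_q}w_{qr}U_{qr}^2. \tag{4.2}
$$

*If the second event also gives $\sum_r w_{qr}\|\xi_{qr}P_{\mathsf G}\|_2^2\le B_{q,\mathsf G}^2$ and $\|\xi_{qr}P_{\mathsf C}\|_2\le C_{qr}$, take instead the minimum of (4.2) and*

$$
B_{q,\mathsf G}^2+\sum_{r\notin S_q}w_{qr}C_{qr}^2+\sum_{r\in S_q}w_{qr}U_{qr}^2. \tag{4.3}
$$

*Then, with probability at least $1-\delta-\eta$, all resolved labels are correct and, for every $q$,*

$$
\sum_r w_{qr}\|\widehat\theta^{\rm hyb}_{qr}-\theta^\star_{qr}\|_2^2\le(R_q^\sharp)^2,\qquad
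\|\widehat A_q-A_q^\star\|_{\max}\le\|\widehat A_q-A_q^\star\|_{\mathcal E}\le L_hR_q^\sharp. \tag{4.4}
$$

*On the same event, every $p\in\Delta_m$ with $\operatorname{Gap}_{\widehat A_q}(p)\le\varepsilon_{\rm opt}$ satisfies*

$$
\|p-\pi_q^\star\|_1\le
\min\left\{2,\sqrt{(L_hR_q^\sharp/\tau)^2+8\varepsilon_{\rm opt}/\tau}\right\}, \tag{4.5}
$$

$$
\operatorname{Expl}_{A_q^\star}(p)\le L_hR_q^\sharp+\tau\log(1/\pi_{0,\min})+\varepsilon_{\rm opt}. \tag{4.6}
$$

*In particular, $\|\widehat\pi_q-\pi_q^\star\|_1\le\min\{2,L_hR_q^\sharp/\tau\}$, and $\widehat\pi_q$ satisfies (4.6) with $\varepsilon_{\rm opt}=0$. A global recovery bound $\sum_{q,r}\|\xi_{qr}\|_2^2\le B_N^2$ permits the choice $B_{q,w}=\sqrt{\max_r w_{qr}}\,B_N$.*

This contains every conclusion of source Theorem 4.4 under the same hypotheses. The edge-norm bound and the case $\varepsilon_{\rm opt}>0$ of (4.5) are additions.

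### 4.3 The best linear constant

**Corollary 4.1 (Halving the policy radius).** *On the event of Theorem 4.1,*

$$
\|\widehat\pi_q-\pi_q^\star\|_1\le\frac{L_hR_q^\sharp}{2\tau}.
$$

*For each $m\ge3$, no constant smaller than $1/2$ works for all instances and reference policies.*

## 5 Discussion

The simplification comes from keeping the payoff error in the Euclidean norm in which the statistical hypotheses are stated. In that norm, one deviation gives the source policy bound.

As in the source theorem, audit coverage and recovery accuracy are hypotheses. The source paper's constructions of brackets and low-rank estimators are separate results and are not reproved here. Its threshold rule for source risk (source Theorem 4.3) follows by taking expectations in the row identity (B.5) for a fixed projection set and choosing the smaller cyclic term in each row. That is the source paper's own argument, and we claim no simplification of it.

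## A Ingredients and Replacements

This appendix is a comparison only and is not used in the proofs.

A streamlined first-order proof shows that $p=p_A$ and $s=p_{A'}$ are interior, derives their Lagrange equations, and subtracts them to obtain

$$
\tau\{\mathrm{KL}(p\|s)+\mathrm{KL}(s\|p)\}=(p-s)^\top(A-A')s.
$$

Pinsker's and Hölder's inequalities then finish the argument. This final calculation is short, but it rests on interiority, the optimality equations, and Pinsker's inequality, each of which needs its own proof. Section B.2 starts directly from definition (3.2).

| Task | Source proof | Present proof |
|---|---|---|
| Existence | Sion's minimax theorem | Minimize the gap |
| Interiority | Lagrange equations and Gibbs responses | Not needed |
| Uniqueness and symmetry | Monotone operator on a product of simplices | Strict concavity |
| Comparing games | Two variational inequalities | One common test point |
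| Entropy to distance | Pinsker's inequality | A scalar inequality and Cauchy–Schwarz |

## B Proofs

### B.1 Existence and uniqueness

*Proof of Proposition 3.1.* Drop the subscript $A$. The function $\Phi$ is continuous on a compact set, strictly concave in its first argument, and convex in its second. Hence $\operatorname{Gap}$ is continuous and has a minimizer $p$.

Let $s$ be the unique maximizer of $\Phi(\cdot,p)$. For $0<t<1$, put $p_t=(1-t)p+ts$ and let $s_t$ maximize $\Phi(\cdot,p_t)$. Minimality and convexity give

$$
\operatorname{Gap}(p)\le\Phi(s_t,p_t)\le(1-t)\operatorname{Gap}(p)+t\,\Phi(s_t,s),
$$

so $\operatorname{Gap}(p)\le\Phi(s_t,s)$. As $t\downarrow0$, every limit point of $s_t$ maximizes $\Phi(\cdot,p)$, and therefore $s_t\to s$. Thus $\operatorname{Gap}(p)\le\Phi(s,s)=0$.

It follows that $\Phi(u,p)\le0\le\Phi(p,u)$ for all $u$, so $(p,p)$ is a saddle pair. By strict concavity, equality holds only at $u=p$. Any saddle pair $(x,y)$ satisfies

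$$
0\ge\Phi(x,p)\ge\Phi(x,y)\ge\Phi(p,y)\ge0,
$$

which forces $x=y=p$. ∎

### B.2 The midpoint calculation

*Proof of Proposition 4.1.* Put $D=A-A'$ and $u=(p+s)/2$. Write

$$
p_i=u_i(1+f_i),\qquad s_i=u_i(1-f_i),\qquad |f_i|\le1,
$$

with $f_i=0$ when $u_i=0$. Since $\sum_i u_i=1$ and $\sum_i u_if_i=0$, expanding the square gives

$$
V:=\sum_i u_if_i^2=\sum_{i<j}u_iu_j(f_j-f_i)^2. \tag{B.1}
$$

Let $\gamma=\operatorname{Gap}_A(p)+\operatorname{Gap}_{A'}(s)$, and test both gaps at $u$. Skew symmetry gives $u^\top Au=u^\top A'u=0$, so the payoff terms sum to $\sum_{i,j}u_iD_{ij}u_jf_j$. In $K(p)+K(s)-2K(u)$, the terms containing $\log(u_i/\pi_{0,i})$ cancel. Hence

$$
\gamma\ge\Phi_A(u,p)+\Phi_{A'}(u,s)
=\sum_{i<j}u_iu_jD_{ij}(f_j-f_i)+\tau\sum_i u_i\varphi(f_i), \tag{B.2}
$$

where $\varphi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$.

We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=2/(1-x^2)\ge2$ on $(-1,1)$. Thus $\varphi(x)\ge x^2$, including at $\pm1$ by continuity. By (B.1),

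$$
\gamma\ge\sum_{i<j}u_iu_j\bigl\{D_{ij}(f_j-f_i)+\tau(f_j-f_i)^2\bigr\}. \tag{B.3}
$$

On each edge, apply $ax+\tau x^2\ge\tau x^2/2-a^2/(2\tau)$ and $u_iu_j\le1/4$. This gives

$$
\gamma\ge\frac{\tau V}{2}-\frac{\|D\|_{\mathcal E}^2}{8\tau}. \tag{B.4}
$$

Finally, Cauchy–Schwarz gives $\|p-s\|_1^2=4(\sum_i u_i|f_i|)^2\le4V$. Together with (B.4), this is (4.1). ∎

### B.3 From rows to decisions

*Proof of Theorem 4.1.* By a union bound, the audit and recovery events hold together with probability at least $1-\delta-\eta$. Fix an outcome in their intersection. Resolved labels are correct because $L_{qr}\le g_{qr}\le U_{qr}$.

*Logits.* The error of a projected row is $\xi_{qr}P_{\mathsf G}-\theta^\star_{qr}P_{\mathsf C}$, and that of a retained row is $\xi_{qr}$. By orthogonality,

$$
\|\widehat\theta^{\rm hyb}_{qr}-\theta^\star_{qr}\|_2^2
=\|\xi_{qr}P_{\mathsf G}\|_2^2+
\begin{cases}
g_{qr}^2,&r\in S_q,\\
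\|\xi_{qr}P_{\mathsf C}\|_2^2,&r\notin S_q.
\end{cases} \tag{B.5}
$$

Sum with weights $w_{qr}$ and use $0\le g_{qr}\le U_{qr}$. In each row the terms involving $\xi_{qr}$ total at most $\|\xi_{qr}\|_2^2$, which gives the bound (4.2). Using the component bounds instead gives (4.3). This proves the first part of (4.4).

*Payoffs.* The Lipschitz property and convexity of the square give

$$
\|\widehat A_q-A_q^\star\|_{\mathcal E}^2
\le L_h^2\sum_{i<j}\sum_r w_{qr}\bigl(\widehat\theta^{\rm hyb}_{qr,ij}-\theta^\star_{qr,ij}\bigr)^2
\le(L_hR_q^\sharp)^2.
$$

*Policy.* Apply Proposition 4.1 with $A=\widehat A_q$, $A'=A_q^\star$, and $s=\pi_q^\star$, whose gap is zero. Since the simplex has $\ell_1$ diameter two, (4.5) follows.

*Exploitability.* Test the gap of $p$ at the vertex $e_i$. Since $K(p)\ge0$,

$$
(\widehat A_qp)_i\le\varepsilon_{\rm opt}+\tau K(e_i)-\tau K(p)
\le\varepsilon_{\rm opt}+\tau\log(1/\pi_{0,\min}).
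$$

Replacing $\widehat A_q$ by $A_q^\star$ changes the left side by at most $\|\widehat A_q-A_q^\star\|_{\max}\le L_hR_q^\sharp$. This proves (4.6).

The statements for $\widehat\pi_q$ are the case $\varepsilon_{\rm opt}=0$. The statement about $B_N$ follows from $\sum_r w_{qr}\|\xi_{qr}\|_2^2\le(\max_r w_{qr})B_N^2$. ∎

### B.4 The optimal constant

This subsection is not needed for Theorem 4.1.

*Proof of Corollary 4.1.* Use the notation of Section B.2 with $p=p_A$ and $s=p_{A'}$, so both gaps vanish. For $0\le\lambda<1$, test the first gap at $u+\lambda(p-u)$ and the second at $u+\lambda(s-u)$. The cancellations that gave (B.2) now give

$$
0\ge(1-\lambda)\sum_{i<j}u_iu_jD_{ij}(f_j-f_i)
+\tau\sum_i u_i\{\varphi(f_i)-\varphi(\lambda f_i)\}.
$$

The function $\varphi(x)-x^2$ is even and convex, hence nondecreasing in $|x|$. Therefore $\varphi(x)-\varphi(\lambda x)\ge(1-\lambda^2)x^2$. Substitute this bound, divide by $1-\lambda$, and let $\lambda\uparrow1$. The result is (B.3) with $\gamma=0$ and $2\tau$ in place of $\tau$. The remaining steps of Section B.2 give

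$$
\|p_A-p_{A'}\|_1\le\frac{\|A-A'\|_{\mathcal E}}{2\tau},
$$

and (4.4) proves the upper bound.

For optimality, take one query, one rubric, $h(x)=x$, and $\theta^\star=0$. Then $\pi^\star=\pi_0$. Let $\widehat\theta$ equal $a>0$ on edge $(1,2)$ and zero elsewhere. Use the bracket $[0,1]$, cap and threshold zero, and $B_{q,w}=a$. The row is retained, and $L_hR^\sharp=a$. Choose a full-support $\pi_0$ with $\pi_{0,1}=\pi_{0,2}=b<1/2$.

Write $p=\widehat\pi$ and $c=p_1+p_2$. The upper bound shows that $p\to\pi_0$ as $a\downarrow0$. In particular, $p_1,p_2>0$ for small $a$, and $c\to2b$. The function $x\mapsto\Phi_{\widehat A}(p+x(e_1-e_2),p)$ is maximized at zero. Differentiating gives $\tau\log(p_1/p_2)=ac$. Hence

$$
\frac{\tau}{a}\|p-\pi_0\|_1\ge\frac{\tau}{a}(p_1-p_2)
=\frac{\tau c}{a}\tanh\frac{ac}{2\tau}\longrightarrow2b^2
\qquad(a\downarrow0).
$$

Letting $b\uparrow1/2$ rules out every constant below $1/2$. ∎
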